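# The Common Good Is a Median, or Else Anything Goes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-run behavior of Common Gradient Descent (CGD), a method for group annotated data that up-weights groups whose gradients agree with the rest. Its known guarantee, stationarity for the group-average loss, concerns a weight update based on gradient inner products. Its implementation uses loss-scaled cosines instead. We show that this replacement changes what the algorithm computes, and we describe the outcome for least squares with slowly updated weights.

With isotropic features, CGD converges to a weighted geometric median of the group optima, and a sharp threshold decides whether all the weight ends on one group. Without isotropy, one constraint survives: a group whose root loss exceeds the sum of the others gains weight. Wherever every root loss is below that sum, we can append features that change each Pareto-optimal loss arbitrarily little and make the weights follow *any* prescribed smooth vector field, to any accuracy. Consequently, with three groups CGD can cycle forever or converge to a model with arbitrarily suboptimal worst-group loss. With four groups it can be chaotic.

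## 1 Introduction

A model with small average loss can perform poorly on a minority group. Group-DRO (Sagawa et al., 2020) responds by moving training weight toward groups with high loss, which makes it sensitive to groups that are merely noisy. Piratla et al. (2022) proposed CGD, which moves weight toward groups whose gradients also help the other groups. In their simulations the weights concentrate on a central group, or on a group without spurious correlations.

That paper contains two weight updates. The first scores a group by the inner product of its gradient with the sum of all gradients, and is proved to find stationary points of the group-average loss. The second is the one implemented. To ease tuning, it replaces the length of each gradient by the square root of the group's loss before taking inner products.

The theorem for the first update does not explain lasting concentration. If the group gradients at a stationary point of the average loss are affinely independent, only uniform weights can hold the model there. This leads to a question that, to our knowledge, has not been studied:

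*What does the implemented version of CGD converge to?*

For linear regression with isotropic features, the rescaling turns a mean into a median (Theorem 2). A median can coincide with one of its data points, and this accounts for concentration on a central group.

Our main result is that the general case has no comparable answer. CGD reacts to violations of a polygon inequality among the root losses (Theorem 1). Where that inequality is strict, weak additional features can impose any dynamics on the weights (Theorem 3). This happens with exact gradients, strongly convex quadratic losses and arbitrarily small step sizes.

## 2 Method

**Problem statement.** There are $k\ge2$ groups with continuously differentiable losses $\ell_i:\mathbb R^d\to(0,\infty)$ and gradients $g_i=\nabla\ell_i$. A *least-squares problem* has
$$\ell_i(\theta)=\tfrac12\mathbb E_{P_i}(y-\langle\theta,x\rangle)^2=\tfrac12(\theta-m_i)^\top H_i(\theta-m_i)+c_i,$$
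where $\mu I\preceq H_i\preceq LI$ and $\mu,c_i>0$. Thus $m_i$ is the optimum of group $i$ and $c_i$ is its noise level. Every such quadratic arises from a Gaussian regression.

**The update.** Fix $p>0$; Piratla et al. use $p=1/2$. Put $u_i=\ell_i^p$ and $n_i=g_i/\|g_i\|$, with $n_i$ an arbitrary unit vector if $g_i=0$. The *score* of group $i$ is
$$s_i=\sum_j u_iu_j\langle n_i,n_j\rangle=u_i\langle n_i,F\rangle,\qquad F=\sum_ju_jn_j.$$
With $r_i=\|g_i\|/u_i$, we have
$$r_is_i=\langle g_i,F\rangle,\qquad \sum_is_i=\|F\|^2.\tag{1}$$

Let $\Delta$ be the closed probability simplex, with vertices $\mathbf e_i$. Let $E=\{z\in\mathbb R^k:\sum_iz_i=0\}$, with orthogonal projection $\Pi$. Logits $z\in E$ give weights $\alpha(z)=\operatorname{softmax}(z)$. From now on, CGD means
$$z^{t+1}=z^t+\eta_\alpha\Pi s(\theta^t),\qquad \theta^{t+1}=\theta^t-\eta\sum_i\alpha_i(z^{t+1})g_i(\theta^t).\tag{2}$$
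This is Algorithm 1 of Piratla et al. with their final weight update. Their group adjustment adds constants to the losses, so it is covered too. We write $\alpha^t=\alpha(z^t)$ and take $z^0=0$ unless stated otherwise.

**Small steps.** For a least-squares problem, let $\theta_*(z)$ minimize $\sum_i\alpha_i(z)\ell_i$. Call $z$ *regular* if no $g_i$ vanishes at $\theta_*(z)$. The *reduced field*
$$f(z)=\Pi s(\theta_*(z))$$
is smooth at regular logits.

A statement holds *for all small steps* if, for some $\lambda_0>0$, it holds whenever $0<\eta\le1/L$ and $0<\eta_\alpha\le\lambda_0\eta$. Here $\lambda_0$ may depend on the problem, the stated tolerances and a bound on $\|\theta^0\|$. Any prescribed pair of step sizes is small in suitable units. Indeed, multiplying features by $a>0$ and labels by $b>0$ is equivalent to using steps $(a^2\eta,b^{4p}\eta_\alpha)$.

## 3 Convergence Analysis

We begin with what holds for all losses and all step sizes.

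**Definition 1.** Group $i$ *dominates* at $\theta$ if $u_i>\sum_{j\ne i}u_j$. The *contested set* of a least-squares problem is the open set
$$\mathcal P=\Big\{z\in E:\ u_i<\sum_{j\ne i}u_j\text{ at }\theta_*(z)\text{ for every }i\Big\}.$$

**Theorem 1.**

(a) *For $i\ne j$, we have $s_i-s_j\ge(u_i+u_j)\big(u_i-\sum_{l\ne i}u_l\big)$, with equality if $k=2$.*

(b) *Suppose $\theta^t\to\bar\theta$. If no $g_i(\bar\theta)$ vanishes, then $F(\bar\theta)=0$. If group $i$ dominates at $\bar\theta$, then $\alpha^t\to\mathbf e_i$ and $g_i(\bar\theta)=0$; if moreover $\ell_i$ is convex, then $\bar\theta$ minimizes the worst-group loss.*

*Proof.* Expanding the scores gives
$$s_i-s_j=u_i^2-u_j^2+\Big\langle u_in_i-u_jn_j,\sum_{l\ne i,j}u_ln_l\Big\rangle,$$
and (a) follows from the Cauchy–Schwarz and triangle inequalities.

In (b), every accumulation point $\bar\alpha$ of the weights satisfies $\sum_i\bar\alpha_ig_i(\bar\theta)=0$. If no gradient vanishes, the scores converge, and $\bar\alpha$ is supported on groups with the largest limiting score $s_{\max}$. By (1), $s_{\max}\sum_i\bar\alpha_ir_i=0$. Hence $s_{\max}=0$ and $\|F\|^2\le0$.

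If group $i$ dominates, (a) gives $z_i^t-z_j^t\to\infty$ for all $j\ne i$. So $\bar\alpha=\mathbf e_i$ and $g_i(\bar\theta)=0$. For convex $\ell_i$, it follows that $\max_j\ell_j(\bar\theta)=\min\ell_i\le\inf_\theta\max_j\ell_j(\theta)$. ∎

For $k=2$ and $p=1/2$, part (a) reads $s_1-s_2=\ell_1-\ell_2$. The cosines cancel, and CGD has exactly the iterates of exponentiated-gradient Group-DRO. Inter-group similarity starts to matter at three groups.

For the next theorem, define the pull of the other groups at the optimum of group $i$:
$$R_i=\sum_{j\ne i}u_j(m_i)\,n_j(m_i).$$

**Theorem 2 (a median).** *Suppose that (i) $H_i=h_iI$, (ii) the $m_i$ are affinely independent, and (iii) $\|R_i\|\ne c_i^p$ for every $i$. For every $\theta^0$ and all small steps, CGD converges geometrically to the unique minimizer $\bar\theta$ of*
$$\Phi(\theta)=\sum_i\int_0^{\|\theta-m_i\|}\big(c_i+\tfrac12h_i\varrho^2\big)^p\,d\varrho.$$
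*If $\|R_i\|<c_i^p$ for some $i$, then $\bar\theta=m_i$ and $\alpha^t\to\mathbf e_i$. Otherwise the limiting weights are positive and proportional to $u_i(\bar\theta)/\|g_i(\bar\theta)\|$.*

The functions $\Phi$ and $\sum_iu_i(\bar\theta)\|\theta-m_i\|$ have the same subdifferential at $\bar\theta$. So the limit is a geometric median of the group optima, weighted by the values $\ell_i(\bar\theta)^p$.

*Proof outline of Theorem 2.* Isotropy gives $F=\nabla\Phi$, and $\Phi$ decreases along the flow $\dot z=f(z)$. We exclude nonoptimal limits on the boundary of the simplex. Vertices need a separate argument because the cosines are discontinuous there. A local contraction then transfers convergence to (2). The complete proof is in Appendices A and B. ∎

We now remove isotropy, using perturbations that barely affect the losses.

**Definition 2.** Let $0<\varepsilon<\min_ic_i$. An *$\varepsilon$-extension* of a least-squares problem has losses
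$$\tilde\ell_i(\theta,\omega)=\ell_i(\theta)+q_i(\omega),\qquad q_i(\omega)=\tfrac12\omega^\top M_i\omega-\langle b_i,\omega\rangle,\quad M_i\succ0,$$
such that $|q_i|\le\varepsilon$ at the minimizer of $\sum_j\alpha_jq_j$, for every $i$ and every $\alpha\in\Delta$.

Such an extension changes each group's loss at each weighted minimizer by at most $\varepsilon$. It can be obtained by appending features, leaving $x$ and $y$ untouched. In group $i$, take
$$x'=\frac{y-\langle m_i,x\rangle}{2c_i}\,b_i+\mathcal N\Big(0,\;M_i-\frac{b_ib_i^\top}{2c_i}\Big)$$
with independent noise. The covariance is valid because $\alpha=\mathbf e_i$ gives $b_i^\top M_i^{-1}b_i\le2\varepsilon$. Then $\mathbb E\,x'x^\top=0$, $\mathbb E\,x'y=b_i$ and $\mathbb E\,x'x'^\top=M_i$, which yields the loss $\tilde\ell_i$. The new features have a weak, group-dependent correlation with the label.

**Theorem 3 (anything goes).** *Fix a least-squares problem with $k\ge3$, a compact set $K\subset\mathcal P$, a smooth field $v:\mathcal P\to E$, and $0<\varepsilon<\min_ic_i$. There are $\delta>0$ and an $\varepsilon$-extension, regular on $K$, whose reduced field satisfies*
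$$\|\tilde f/\delta-v\|_{C^1(K)}\le\varepsilon.$$
*Run CGD on this extension from any initial state, and put $\hat\eta=\delta\eta_\alpha$. For all small steps there is a time $t_0$ such that $\|z^t-z^0\|\le\varepsilon$ for $t\le t_0$, and for every $t\ge t_0$,*
$$|\tilde\ell_i(\theta^t,\omega^t)-\ell_i(\theta_*(z^t))|\le2\varepsilon\quad\text{for all }i,$$
$$\|z^{t+1}-z^t-\hat\eta\,v(z^t)\|\le2\varepsilon\hat\eta\quad\text{whenever }z^t\in K.\tag{3}$$

The region $\mathcal P$ is optimal, apart from ties in Definition 1. If group $i$ dominates at $\theta_*(z)$, then Theorem 1(a) forces $\tilde f_i(z)>\tilde f_j(z)$ for all $j\ne i$, in every $\varepsilon$-extension with small $\varepsilon$.

*Proof outline of Theorem 3.* On $\mathcal P$, the $u_i$ are the side lengths of a closed polygon spanning $k-1$ dimensions. If the gradients point along its sides, then $F=0$ and all scores vanish. Tilting the sides slightly produces any small vector of score differences.

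It remains to realize these directions, simultaneously for all $z\in K$, with fixed quadratics. Gradients at a weighted minimizer must satisfy $\sum_i\alpha_ig_i=0$. We prove that, up to scale and approximation, this is the only restriction. The complete proof is in Appendix C. ∎

**Corollary 4.** *Suppose $k\ge3$ and $0\in\mathcal P$. Let $\mathcal P_0$ be the component of $\mathcal P$ containing $0$, and let $0<\varepsilon<\min_ic_i$. Each of the following holds on a suitable $\varepsilon$-extension, for all small steps.*

(a) *(Any limit.) Given $z^*\in\mathcal P_0$, CGD converges from any initial parameters, and its limiting logits are within $\varepsilon$ of $z^*$.*

(b) *(Any cycle.) Given a smoothly embedded circle in $\mathcal P_0$ through $0$, from any initial parameters the logits stay within $\varepsilon$ of it and travel around it infinitely often.*

(c) *(Chaos.) If $k\ge4$, there are disjoint compact sets $Q_0,Q_1\subset\mathcal P_0$ with the following property. Every infinite binary sequence is the order in which the linearly interpolated logits visit $Q_0$ and $Q_1$, for some initial parameters and logits.*

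The proof is in Appendix D.

## 4 Qualitative Analysis

We now apply the theorems to simple settings, with $p=1/2$ throughout.

### 4.1 Rotated classifiers: *the median selects the central group*

Consider a population, squared-loss analogue of the rotation experiment of Piratla et al. Let $x\sim\mathcal N(0,I_2)$ and $y=\operatorname{sign}\langle\phi_i,x\rangle$, with unit vectors $\phi_i$ at $0^\circ$, $30^\circ$ and $60^\circ$. Then $m_i=\sqrt{2/\pi}\,\phi_i$ and $c_i=c=\frac12-\frac1\pi$. The triangle of optima has angle $150^\circ$ at $m_2$, so
$$\|R_2\|^2=(2-\sqrt3)\Big(c+\frac{2-\sqrt3}{\pi}\Big)\approx0.072<0.182\approx c.$$
Hence $m_2$ is the unique minimizer of $\Phi$, which also forces $\|R_i\|^2>c$ for $i=1,3$.

By Theorem 2, the weights tend to $(0,1,0)$. The worst-group optimum has weights $(\frac12,0,\frac12)$, and the average-loss optimum has uniform weights. The first two match the patterns reported for CGD and Group-DRO. Since the inequality is strict, small changes to the outer groups' optima do not move the limit of CGD at all.

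### 4.2 A noisy group: *the threshold for collapse can be higher*

The worst-group optimum equals $m_1$ as soon as $c_1\ge\max_{j>1}\ell_j(m_1)$. In Theorem 2, CGD collapses onto $m_1$ exactly when $c_1>\|R_1\|^2$.

Suppose the other groups have nearly the same gradient direction and loss $\ell$ at $m_1$. The two thresholds are then approximately $\ell$ and $(k-1)^2\ell$. Agreement among the other groups thus protects CGD, although enough noise always captures it.

### 4.3 Weak extra features: *group robustness need not follow*

For small $\beta>0$, take
$$\ell_1=\ell_2=(\theta-1)^2+\beta,\qquad\ell_3=\beta\theta^2+\beta.$$
The weighted minimizers fill $(0,1)$. There $u_1=u_2\ge\sqrt\beta$ and $0<u_3\le\sqrt{2\beta}$, so $\mathcal P=E$.

In every extension, the point $(\theta,\omega)=(1,0)$ has losses $(\beta,\beta,2\beta)$. The optimal worst-group loss is therefore at most $2\beta$. Even the minimizer of the average loss has worst-group loss at most $4\beta$.

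By Corollary 4(a), arbitrarily weak features can make CGD converge with $\theta$ near $0$, where the worst-group loss exceeds $0.9$. By Corollary 4(b) and the loss estimate in Theorem 3, they can instead make it alternate forever between values below $3\beta$ and above $0.9$.

### 4.4 Unequal covariances: *instability at every step size*

The extensions in Theorem 3 can be large and badly conditioned. Instability already occurs with four features and condition number below $34$.

Let $\phi_1,\phi_2,\phi_3\in\mathbb R^2$ be unit vectors at $120^\circ$ to each other. On $\mathbb R^2\otimes\mathbb R^2$, take $\ell_i=2+\langle\mathbf e_1\otimes\phi_i,\theta\rangle+\frac12\theta^\top H_i\theta$, where
$$H_i=\begin{pmatrix}5&2\\2&1\end{pmatrix}\otimes\phi_i\phi_i^\top+\begin{pmatrix}1&2\\2&5\end{pmatrix}\otimes(I-\phi_i\phi_i^\top).$$
Here $c_i=3/2$. The origin minimizes both the average and the worst-group loss, and $(\theta,z)=(0,0)$ is a fixed point of CGD. *It is linearly unstable for all $\eta,\eta_\alpha>0$.*

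To see this, note that at the origin
$$ds_i=\sum_j\big\langle n_i,\ \tfrac12n_jn_j^\top d\theta+2(I-n_jn_j^\top)H_j\,d\theta\big\rangle.$$
Fix a unit vector $x$ and consider perturbations $d\theta=a\otimes x$, $dz_i=b\langle\phi_i,x\rangle$. Since $\sum_j\phi_j\phi_j^\top=\frac32I$, the linearized update preserves this form and acts by
$$b^+=b+\tfrac34\eta_\alpha(5a_1+8a_2),\qquad a^+=a-\eta\big(Ma+\tfrac12b^+\mathbf e_1\big),\qquad M=\begin{pmatrix}3&2\\2&3\end{pmatrix}.$$
It has eigenvalue $1+\lambda$ whenever
$$\lambda=-\tfrac38\eta\eta_\alpha(1+\lambda)\,(5,8)(\lambda I+\eta M)^{-1}\mathbf e_1.$$
The right side equals $3\eta_\alpha/40>0$ at $\lambda=0$, and is continuous and bounded on $[0,\infty)$. Hence there is a positive solution.

## 5 Related Work

**Group and domain reweighting.** The closest result is the stationarity theorem of Piratla et al. (2022) for the inner-product update. DoGE (Fan et al., 2024) uses that update to select data mixtures. Zhai et al. (2023) show that a broad class of reweighting methods shares the limit of unweighted training in overparameterized models. Our groups have conflicting optima, so the weights determine the limit. Ivanova and Ablin (2023) study bilevel reweighting by separating the time scales of parameters and weights. We use the same classical reduction. Their slow-weight limit is a gradient flow, whereas ours can approximate any flow.

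**Normalized gradients.** The limiting weights $\alpha_i\propto\ell_i^p/\|g_i\|$ in Theorem 2 are those targeted by GradNorm (Chen et al., 2018) when initial losses are equal. Gupta et al. (2025) study bargaining procedures that move directly along weighted sums of normalized gradients, without a separate state for the weights. The threshold in Theorem 2 is the vertex condition of the Fermat–Weber problem (Kuhn, 1973). What is new there is that CGD obeys it and converges globally.

**Arbitrary dynamics.** Theorem 3 takes its form from the theorem of Sonnenschein (1973), Mantel (1974) and Debreu (1974) on excess demand. The identity $\sum_i\alpha_ig_i=0$ plays the role of Walras' law. Smale (1976) proved universality for competing species, and Andrade et al. (2021) for replicator dynamics in matrix games. Letcher (2021) exhibits nonconvergence for a broad class of learning rules in games.

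In those results on competition and games, the interactions are chosen directly. Here all groups share one convex regression model, the scores are row sums of a Gram matrix, and the Pareto front is prescribed in advance up to $\varepsilon$. The number of groups exceeds the dimension of the simulated system by only one.

## 6 Conclusion

Replacing inner products by loss-scaled cosines changes what CGD computes. With isotropic features it gives a median, which can select a central group exactly. In general, weak features can dictate the trajectory wherever the root losses satisfy the strict polygon inequality.

**Limitations and future work.** Theorems 2 and 3 concern least squares, exact gradients and a small ratio $\eta_\alpha/\eta$. We do not bound the dimension or condition number of the extensions, and we make no claim about how often these behaviors occur in neural networks. It remains open which dynamics are possible at a given condition number, and whether Theorem 2 extends to fast weight updates.

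# Appendix

All problems below are least-squares problems. The letter $C$ denotes constants independent of the step sizes, and a superscript $+$ denotes the next iterate. Write $H_z=\sum_i\alpha_i(z)H_i$, and let $w=\theta-\theta_*(z)$ be the *lag*. Then
$$\sum_i\alpha_i(z)g_i(\theta)=H_zw.\tag{4}$$

## A From the reduced field to the iterates

**Lemma 5.** *Let $K$ be a compact set of regular logits and let $\rho,B>0$. For all small steps, and all initial states with $\|\theta^0\|\le B$ and $z^0\in E$, there is a $t_0$ such that:*

- *$\|z^t-z^0\|\le\rho$ for $t\le t_0$;*
- *$\|w^t\|\le\rho$ for $t\ge t_0$;*
- *$\|z^{t+1}-z^t-\eta_\alpha f(z^t)\|\le\rho\eta_\alpha$ whenever $t\ge t_0$ and $z^t\in K$.*

*If $w^0=0$, we may take $t_0=0$.*

*Proof.* Since $\|I-\eta H_z\|\le1-\eta\mu$, induction gives $\|\theta^t\|\le\max\{B,\max_i\|H_im_i\|/\mu\}$. The scores are therefore bounded. By (4),
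$$w^+=(I-\eta H_{z^+})\big(w+\theta_*(z)-\theta_*(z^+)\big).$$
The weighted minimizer is a smooth function of $\alpha\in\Delta$, so
$$\|w^+\|\le(1-\eta\mu)\|w\|+C\|\alpha^+-\alpha\|.\tag{5}$$
As $\|\alpha^+-\alpha\|\le C\eta_\alpha$, this gives $\|w^t\|\le e^{-\eta\mu t}\|w^0\|+C\lambda_0$.

Choose $0<\rho'\le\rho$ so that moving at most $\rho'$ from a point of $\theta_*(K)$ keeps all gradients nonzero and changes $s$ by at most $\rho$. Let $t_0$ be the first time that $e^{-\eta\mu t}\|w^0\|\le\rho'/2$. Then $\eta t_0\le C$, so $\|z^t-z^0\|\le C\eta_\alpha t_0\le C\lambda_0$ for $t\le t_0$. Taking $\lambda_0$ small proves all the claims. ∎

**Lemma 6.** *Suppose the solution of $\dot z=f(z)$, $z(0)=0$, exists and is regular for all $\tau\ge0$. Suppose also that one of the following holds:*

(i) *$z(\tau)\to\bar z$, a regular zero of $f$ at which all eigenvalues of $Df$ have negative real part;*

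(ii) *$\alpha(z(\tau))\to\mathbf e_1$, where $m_j\ne m_1$ for $j>1$ and $\|R_1\|<c_1^p$.*

*Then, for every $\theta^0$ and all small steps, $(\theta^t,\alpha^t)$ converges geometrically to $(\theta_*(\bar z),\alpha(\bar z))$ in case (i), and to $(m_1,\mathbf e_1)$ in case (ii).*

*Proof.* Put $Y=\|w\|$. We find a function $X(z)\ge0$, comparable near the limit to the distance of the weights from it, and a constant $a>0$ such that
$$X^+\le(1-a\eta_\alpha)X+C\eta_\alpha Y,\qquad Y^+\le(1-\eta\mu)Y+C\eta_\alpha(X+Y)\tag{6}$$
whenever $X$, $Y$ and $\eta_\alpha$ are below a fixed threshold.

In case (i), Lyapunov's equation provides an inner product on $E$ with $\langle x,Df(\bar z)x\rangle_*\le-3a\|x\|_*^2$. Take $X=\|z-\bar z\|_*$. Near $\bar z$, the step $z+\eta_\alpha f(z)$ contracts $X$ by a factor of at most $1-a\eta_\alpha$. Also $\|\Pi s(\theta)-f(z)\|\le CY$ and $\|f(z)\|\le CX$. Together with (5), these give (6).

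In case (ii), put $\beta_j=\alpha_j/\alpha_1$ and $X=\sum_{j>1}r_j(m_1)\beta_j$. Then $\|\theta-m_1\|\le CX+Y$. Whatever the unit vector $n_1$ is,
$$\langle n_1,F\rangle\ge u_1-\Big\|\sum_{j>1}u_jn_j\Big\|.$$
So near $m_1$ we have $\langle g_1,F\rangle\ge0$ and $s_1\ge3a$ for some $a>0$. By (1) and (4),
$$\sum_{j>1}\beta_jr_j(\theta)s_j=\frac{\langle H_zw,F\rangle}{\alpha_1}-\langle g_1,F\rangle\le CY.$$
For a small enough threshold, replacing $r_j(\theta)$ by $r_j(m_1)$ changes the left side by at most $aX$. Since $\beta_j^+=\beta_je^{\eta_\alpha(s_j-s_1)}$,
$$X^+\le X+\eta_\alpha(CY+aX-3aX)+C\eta_\alpha^2X.$$
This gives the first inequality in (6). The second follows from (5) and $\|\alpha^+-\alpha\|\le C\eta_\alpha X$.

In both cases set $V=X+\frac a{2C}Y$, with $C$ as in (6). For small $\lambda_0$, (6) gives $V^+\le(1-a\eta_\alpha/2)V$. Hence some set $\{V\le V_0\}$, with $V_0>0$ independent of the steps, is invariant, and convergence in it is geometric.

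Finally, choose $T$ with $X(z(T))<V_0/2$. Apply Lemma 5 to a compact regular neighborhood of $z([0,T])$. By the discrete Grönwall inequality, the logits at time $t_0+\lceil T/\eta_\alpha\rceil$ are within $C(\rho+\eta_\alpha)$ of $z(T)$, and the lag is at most $\rho$. For small $\rho$ and $\lambda_0$, this state has $V\le V_0$. ∎

## B Proof of Theorem 2

The function $\Phi$ is strictly convex and coercive. Away from the $m_i$ it is smooth, with gradient $F$ and positive definite Hessian. Its subdifferential at $m_i$ is the closed ball with center $R_i$ and radius $c_i^p$. Thus $m_i$ is its minimizer exactly when $\|R_i\|\le c_i^p$.

Put $h_\alpha=\sum_i\alpha_ih_i$. The weighted minimizer $\sum_i\alpha_ih_im_i/h_\alpha$ maps $\Delta$ diffeomorphically onto the simplex with vertices $m_i$, taking faces to faces. All logits are therefore regular. The field $f$ is bounded, so its flow exists for all time.

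Along the flow write $\theta=\theta_*(z)$ and $\zeta(\tau)=\int_0^\tau s$, so that $z=\Pi\zeta$. Differentiating $\sum_ie^{\zeta_i}g_i(\theta)=0$ and using (1) gives
$$\dot\theta=-h_\alpha^{-1}\Sigma\nabla\Phi,\qquad\Sigma=\sum_i\frac{\alpha_i}{r_i}g_ig_i^\top,\qquad\dot\Phi=-h_\alpha^{-1}\sum_i\alpha_ir_is_i^2.\tag{7}$$

**The flow converges.** The speed of $\theta$ is bounded and $\Phi$ is bounded below. Hence the last expression in (7) vanishes at each accumulation point other than a vertex, since it is continuous there. At such a point, $\langle\theta-m_i,\nabla\Phi\rangle=0$ for all $i$ with $\alpha_i>0$. The point is then the unique minimizer of $\Phi$ on the affine hull of its face.

There are thus finitely many possible accumulation points. The set of accumulation points is connected, so $\theta$ and $\alpha$ converge.

**The limit is not a vertex.** In this case the scores converge, and their limits are zero on the support of the limiting weights. No other score has a positive limit, since otherwise $\alpha_j/\alpha_i\to\infty$ for some $i$ in that support. By (1), $F=0$ at the limit, which is therefore $\bar\theta$.

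The identity $F=\sum_ig_i/r_i=0$ and affine independence show that the limiting weights are proportional to $1/r_i>0$. The linearization of (7) is $-h_\alpha^{-1}\Sigma\nabla^2\Phi$, acting on the span of the $g_i$. Both $\Sigma$ and $\nabla^2\Phi$ preserve this space and are positive definite on it. The eigenvalues of the linearization are therefore negative, and Lemma 6(i) applies.

**The limit is a vertex,** say $m_1$. Suppose $\|R_1\|>c_1^p$. With $R=\sum_{j>1}u_jn_j$,
$$\sum_{j>1}s_j=\langle R,R+u_1n_1\rangle\ge\|R\|(\|R\|-u_1),$$
and the right side has a positive limit. Thus $W=\sum_{j>1}r_j(m_1)e^{\zeta_j}$ grows at least exponentially.

On the other hand, $\Phi(\theta)$ decreases to $\Phi(m_1)$, so convexity gives
$$\langle g_1,F\rangle\ge h_1(\Phi(\theta)-\Phi(m_1))\ge0.$$
Since $r_j(\theta)\to r_j(m_1)>0$ for $j>1$,
$$\dot W=\sum_{j>1}e^{\zeta_j}\langle g_j,F\rangle+o(W)=-e^{\zeta_1}\langle g_1,F\rangle+o(W)\le o(W).$$
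This contradicts exponential growth. By assumption (iii), $\|R_1\|<c_1^p$. So $m_1=\bar\theta$, and Lemma 6(ii) applies. ∎

## C Proof of Theorem 3

We first choose the gradients we want, and then construct quadratics that have them.

**Lemma 7.** *Under the assumptions of Theorem 3, there are $\delta>0$ and smooth, nowhere zero maps $G_1,\dots,G_k$ from a neighborhood of $K$ to $E$, with $\sum_i\alpha_iG_i=0$ and the following property. The scores computed from losses $\ell_i(\theta_*(z))$ and gradients $G_i(z)$ satisfy $\|\Pi s/\delta-v\|_{C^1(K)}\le\varepsilon/2$.*

*Proof.* Let $\mathcal S$ be the space of symmetric $k\times k$ matrices $\Gamma$ with $\Gamma\mathbf 1=0$. Let $\mathcal S_+$ be its positive semidefinite cone, whose interior consists of the matrices positive definite on $E$.

The map $\operatorname{diag}:\mathcal S\to\mathbb R^k$ sends $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ to $\mathbf e_i+\mathbf e_j$ for $i\ne j$. It is onto because $k\ge3$.

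Positive numbers $u_i$ satisfying the strict polygon inequalities are the side lengths of a closed planar polygon. The Gram matrix of its edge vectors lies in $\mathcal S_+$ and has diagonal $(u_i^2)$. These diagonals form an open set, so they are interior to $\operatorname{diag}\mathcal S_+$. A linear map takes the relative interior of a convex set onto the relative interior of its image (Rockafellar, 1970, Theorem 6.6). So for each $z\in\mathcal P$ there is a matrix with
$$\Gamma\in\operatorname{int}\mathcal S_+,\qquad\Gamma_{ii}=u_i(\theta_*(z))^2.$$
A linear right inverse of $\operatorname{diag}$ extends this choice smoothly to nearby $z$. Both conditions are convex in $\Gamma$, so a partition of unity gives a smooth choice $\Gamma(z)$ on all of $\mathcal P$.

The matrix $A=\Gamma^{1/2}$ is smooth in $z$ and invertible on $E$. Its columns $a_i$ span $E$, sum to zero and have lengths $u_i$. They are not all parallel, so
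$$N=\sum_i(I-a_ia_i^\top/u_i^2)$$
is positive definite on $E$. Taking inverses on $E$, define
$$b=N^{-1}A^{-1}v,\qquad\gamma=\mathbf 1/k-\delta A^{-1}b,\qquad G_i=\frac{\gamma_i}{\alpha_i}(a_i+\delta b).$$
For small $\delta$, we have $\gamma_i>0$ and $G_i\ne0$ near $K$. Since $\sum_i\gamma_i=1$, we also have $\sum_i\alpha_iG_i=A\gamma+\delta b=0$.

Taylor expansion gives, in $C^1(K)$,
$$u_iG_i/\|G_i\|=a_i+\delta(I-a_ia_i^\top/u_i^2)b+O(\delta^2).$$
Hence $F=\delta Nb+O(\delta^2)$ and $s=\delta ANb+O(\delta^2)=\delta v+O(\delta^2)$. Taking $\delta$ small finishes the proof. ∎

The next lemma does not involve CGD. It says that a Pareto front places essentially no restriction on the gradient similarities observed along it.

**Lemma 8.** *Fix a least-squares problem, a compact $K\subset E$, and $0<\rho<\min_ic_i$. Let $G_i$ be smooth maps from a neighborhood of $K$ to a Euclidean space, with $\sum_i\alpha_iG_i=0$. There are a $\rho$-extension and $\Lambda>0$ such that, along its weighted minimizers,*
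$$\|\tilde\ell_i-\ell_i\circ\theta_*\|_{C^1(K)}\le\rho,\qquad\|\nabla\tilde\ell_i/\Lambda-(0,G_i)\|_{C^1(K)}\le\rho.$$

*Proof.* Consider the functions $\alpha\mapsto1/\langle\kappa,\alpha\rangle$ with $\kappa\in(0,\infty)^k$. Their closed span in $C^1(\Delta)$ contains all their derivatives in $\kappa$, as limits of difference quotients. At $\kappa=\mathbf 1$, these derivatives are $(-1)^nn!\,\alpha_{i_1}\cdots\alpha_{i_n}$. The closed span thus contains every polynomial, and so every smooth function on $\Delta$.

Using a cutoff, regard each $G_i$ as a smooth function on $\Delta$. We can choose finitely many vectors $\kappa^l$, and constant matrices $J_i$, such that $J_i\psi$ is arbitrarily close to $G_i$ in $C^1(K)$, where $\psi_l(\alpha)=1/\langle\kappa^l,\alpha\rangle$. Put $J_\alpha=\sum_i\alpha_iJ_i$. Because $\sum_i\alpha_iG_i=0$, we can arrange that
$$\|(J_i-J_\alpha)\psi-G_i\|_{C^1(K)}\le\rho/2.\tag{8}$$

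Let $D_i$ be the diagonal matrix with entries $(\kappa_i^l)_l$. For $\sigma>0$, $\nu\in(0,1]$ and $\omega=(\xi,\chi)$, define
$$q_i(\xi,\chi)=\sigma\Big[\tfrac12\xi^\top D_i\xi-\langle\mathbf 1,\xi\rangle+\tfrac\nu2\|\nu^{-2}\chi+J_i\xi\|^2\Big].$$
Each $q_i$ is a strongly convex quadratic with $q_i(0)=0$. Minimizing $\sum_i\alpha_iq_i$ first over $\chi$ and then over $\xi$ gives $\nu^{-2}\chi=-J_\alpha\xi$ and
$$\xi=\xi_\nu(\alpha)=\Big(\sum_j\alpha_j\big[D_j+\nu(J_j-J_\alpha)^\top(J_j-J_\alpha)\big]\Big)^{-1}\mathbf 1.$$
This expression is smooth in $(\nu,\alpha)\in[0,1]\times\Delta$, and $\xi_0=\psi$. At this minimizer,
$$\begin{aligned}
q_i&=\sigma\big[\tfrac12\xi_\nu^\top D_i\xi_\nu-\langle\mathbf 1,\xi_\nu\rangle+\tfrac\nu2\|(J_i-J_\alpha)\xi_\nu\|^2\big],\\
\nabla_\xi q_i&=\sigma\big[D_i\xi_\nu-\mathbf 1+\nu J_i^\top(J_i-J_\alpha)\xi_\nu\big],\\
\nabla_\chi q_i&=(\sigma/\nu)(J_i-J_\alpha)\xi_\nu.
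\end{aligned}$$
The first two expressions are $O(\sigma)$ in $C^1(\Delta)$, uniformly in $\nu$. Fix $\sigma$ small enough that, for every $\nu$, we have a $\rho$-extension satisfying the first estimate of the lemma.

Now put $\Lambda=\sigma/\nu$ and let $\nu\to0$. The $\theta$ and $\xi$ blocks of $\nabla\tilde\ell_i/\Lambda$ tend to zero in $C^1(K)$, and the $\chi$ block tends to $(J_i-J_\alpha)\psi$. The second estimate follows from (8). ∎

*Proof of Theorem 3.* Take $\delta$ and $G_i$ from Lemma 7. Scores are smooth functions of positive losses and nonzero gradients, and they depend on the gradients only through their cosines. So for sufficiently small $\rho\le\varepsilon$, the extension from Lemma 8 is regular on $K$, and its scores are within $\varepsilon\delta/2$ in $C^1(K)$ of those in Lemma 7. This proves the estimate for $\tilde f$.

Now apply Lemma 5 to the extension. Choose its tolerance below $\min\{\varepsilon,\varepsilon\delta\}$, and small enough that a lag of that size changes each loss by at most $\varepsilon$. The remaining claims follow. ∎

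## D Proof of Corollary 4

In each part we choose $K$ and $v$, extending $v$ by a cutoff if necessary. We then apply Theorem 3 with a sufficiently small tolerance $\varepsilon'\le\varepsilon$.

**(a)** Let $D\subset\mathcal P_0$ be a closed ball centered at $z^*$. The diffeomorphisms of a connected manifold of dimension at least two act transitively on ordered pairs of distinct points. Hence there is a diffeomorphism $\Psi$ of $\mathcal P_0$ that fixes $z^*$ and satisfies $0\in\Psi(\operatorname{int}D)$. Let $K=\Psi(D)$, and let $v$ be the push-forward of the field $z^*-z$.

The pull-back of $\tilde f/\delta$ to $D$ is $z^*-z+e(z)$, where $\|e\|_{C^1(D)}=O(\varepsilon')$. The map $z^*+e$ is a contraction of $D$, so this field has a unique zero, within $O(\varepsilon')$ of $z^*$. The field points inward on $\partial D$, and the symmetric part of its Jacobian is at most $-\frac12I$. Every solution starting in $D$ therefore converges to that zero, and Lemma 6(i) applies.

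**(b)** Let $K\subset\mathcal P_0$ be a closed tube of small radius $\rho\le\varepsilon$ around the curve. Let $\pi$ be the nearest-point projection onto the curve and $T$ its unit tangent. Take
$$v(z)=T(\pi(z))+\pi(z)-z.$$
The function $W=\|z-\pi(z)\|^2$ satisfies $\langle\nabla W,v\rangle=-2W$. By (3), for $t\ge t_0$ and $W\le\rho^2/4$,
$$W^+\le(1-2\hat\eta)W+C\hat\eta(\varepsilon'+\hat\eta),$$
where $C$ depends only on the tube. For small $\varepsilon'$ and $\hat\eta$, the set $\{W\le\rho^2/4\}$ is therefore invariant after $t_0$. It also contains all logits up to time $t_0$.

For small $\rho$, the derivative along $v$ of the arclength coordinate of $\pi(z)$ is at least $3/4$. So after $t_0$ this coordinate advances by at least $\hat\eta/2$ at every step.

**(c)** Let $\mathbb B$ be the closed unit ball of $\mathbb R^{k-3}$. We use the horseshoe of Smale (1967). It is a diffeomorphism $\mathcal H$ of $\mathbb R\times\mathbb R^{k-3}$, isotopic to the identity with support in the interior of a large closed ball $D\supset[-1,1]\times\mathbb B$. For two disjoint closed intervals $I_0,I_1\subset(-1,1)$, it maps each $Q_j=I_j\times\mathbb B$ into $\mathbb R\times\frac12\mathbb B$. It sends one end face of $Q_j$ to points with first coordinate below $-1$, and the other to points with first coordinate above $1$.

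Embed $K=(\mathbb R/\mathbb Z)\times D$ in $\mathcal P_0$. Let $v$ be the suspension field, with angular speed one and return map $\mathcal H$ on the section $\{0\}\times D$. Regard $Q_0$ and $Q_1$ as subsets of this section. Start CGD with zero lag and with $z^0$ on the segment $[-1,1]\times\{0\}$ in the section. By Lemma 5, $t_0=0$.

By (3), the angle of the interpolated logits strictly increases in $K$. By Grönwall's inequality, a crossing of the section at $q\in Q_0\cup Q_1$ is followed by a full turn inside $K$, ending within $O(\varepsilon'+\hat\eta)$ of $\mathcal H(q)$. No gradient vanishes during these turns, so successive crossings depend continuously on the initial state.

Suppose that, on a closed interval of initial states, the $n$th crossings lie in $\mathbb R\times\mathbb B$ and their first coordinates cover $[-1,1]$. This holds for $n=0$. For either choice of $j$, there is a closed subinterval on which these crossings lie in $Q_j$ and meet both of its end faces. On that subinterval, the next crossings again lie in $\mathbb R\times\mathbb B$ and their first coordinates cover $[-1,1]$.

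Choosing $j$ according to the given binary sequence produces nested nonempty compact intervals. Any point in their intersection is the required initial state. ∎
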